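# Echoes at rational multiples of a long synaptic delay in a network of Izhikevich neurons with spike-triggered adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an infinite, all-to-all network of Izhikevich neurons with Lorentzian input currents, conductance-based synapses and a synaptic delay $D$. Each neuron keeps its own adaptation variable, which is purely spike-triggered ($b=0$), and no moment closure is made. We ask at which times the asynchronous network responds to a single brief pulse. We answer this for times before $2D$, in the limit of long delay. Apart from the direct responses at times $0$ and $D$, the firing rate can depart from its baseline only near rational multiples of $D$ between $D$ and $2D$. Without adaptation, all these echoes vanish. With any positive amount of adaptation, each of them is present for sufficiently small pulses. Its size is then quadratic in the pulse amplitude and does not decay as $D\to\infty$. We express its leading profile through the phase response curve. The usual mean-field system has no such echoes for small pulses when the adaptation jump is at most $4\pi$ times the half-width of the current distribution.

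**Keywords:** Large network, Izhikevich neuron, Synaptic delay, Spike frequency adaptation, Echo, Mean field

## 1. INTRODUCTION

Large networks of quadratic integrate-and-fire (QIF) neurons can be described exactly by a few macroscopic variables [1, 2]. Spike frequency adaptation (SFA) obstructs this description, since each neuron then carries a record of its own spikes. Available reductions use a moment closure [3], replace the individual adaptation currents by a common one [4], or change the adaptation law [5]. Chen and Campbell [6] added a synaptic delay to the closure of [3] and studied the collective oscillations of the resulting equations. In such a description, a small perturbation of a well-damped population dies out, returns through the synapses one delay later, and dies out again.

Heterogeneous populations can, however, retain information that their averages have lost. A second pulse may reverse the dephasing that followed a first one and produce an *echo*. This is classical for spins [7] and plasmas [8], and fractional echoes have been observed in molecular gases [9]. The work closest to ours is that of Ott, Platig, Antonsen and Girvan [10]. By a formal second-order expansion and simulations, they showed that two external stimuli produce echoes in the Kuramoto model at integer multiples of their separation, provided that the stimulus function has higher harmonics. Echoes were later observed in chemical oscillators [11]. In driven spin ensembles, one echo can stimulate further ones [12]. The neural echoes of [13] are a different, linear effect that sets in after one synaptic delay.

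In this paper, we ask whether the network of [6] can echo by itself after *one* pulse. Heterogeneity provides the dephasing, and the delay provides a second pulse. We show that SFA decides the answer. For $b=0$, infinitely many neurons and $D\to\infty$, a small pulse produces echoes near $3D/2$, $4D/3$, $5D/3$ and every other rational multiple of $D$ in $(D,2D)$, if and only if the adaptation jump is positive. How small the pulse must be may depend on the fraction. The result covers excitatory and inhibitory coupling of any strength, and the whole Lorentzian population, including neurons arbitrarily close to threshold. To our knowledge, these echoes have not been described before.

Sec. 2 sets up the network. Sec. 3 states and proves the result and compares it with the mean-field system. Sec. 4 discusses its scope. The single-neuron estimates are derived in the appendices.

## 2. Model description

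We use the network of [6] with $b=0$ and $v_{\rm peak}=-v_{\rm reset}=\infty$:

$$
\begin{aligned}
v'&=v(v-\alpha)-w+\eta+I_{\rm ext}+g_{\rm syn}s\,(e_r-v),\qquad w'=-aw,\\
s'&=-s/\tau_s+s_{\rm jump}\,r(t-D).
\end{aligned}\tag{1}
$$

When $v$ reaches $+\infty$, it is reset to $-\infty$ and $w$ increases by $d=w_{\rm jump}\ge0$. The constants $a,\tau_s,s_{\rm jump},g_{\rm syn}$ are positive. The currents $\eta$ have a Lorentzian density $\mathcal L$ of half-width $\Delta_\eta>0$. We work in the thermodynamic limit, so $r(t)\,dt$ is the mean number of spikes per neuron in $dt$, understood as a measure.

For $t<0$, let $I_{\rm ext}=I_0$ and $s=s_*$ be constant. Define

$$
x=v-\tfrac12(\alpha+g_{\rm syn}s_*),\qquad c=e_r-\tfrac12(\alpha+g_{\rm syn}s_*),\qquad
\mu=\eta+I_0+g_{\rm syn}s_*e_r-\tfrac14(\alpha+g_{\rm syn}s_*)^2 .
$$

A neuron with $\mu<0$ has the rest state $(x,w)=(-\sqrt{-\mu},0)$. A neuron with $\mu=k^2$, $k>0$, has a unique attracting cycle, whose frequency $\nu=1/T$ increases with $k$ (Appendix A). Its phase $\varphi\in(0,1)$ is the time since the last spike divided by $T$. We write $\rho(\nu)\,d\nu=\mathcal L(\eta)\,d\eta$ for the distribution of these frequencies.

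In an *asynchronous state*, the first group rests, the second has uniformly distributed phases, and

$$
r_*=\int\nu\rho(\nu)\,d\nu,\qquad s_*=\tau_s s_{\rm jump}r_* .
$$

Such a state exists because $r_*$ is a positive, bounded, continuous function of $s_*\ge0$.

We apply the pulse $I_{\rm ext}=I_0+\epsilon\delta(t)$, with $0<\epsilon\le1$, which raises every voltage by $\epsilon$. Let $r^0$ be the subsequent firing rate when $s$ is frozen at $s_*$, and put

$$
\gamma(t)=g_{\rm syn}s_{\rm jump}\int_0^t e^{-(t-t')/\tau_s}\big(r^0(t')-r_*\big)\,dt' ,\qquad \gamma(t)=0\ \text{ for }t<0. \tag{2}
$$

This function does not depend on $D$. By the method of steps, for $0<t<2D$ each neuron of the coupled network obeys exactly

$$
x'=x^2+\mu-w+\gamma(t-D)(c-x). \tag{3}
$$

We do not impose the bound $s\le1$ used in [6]. By Lemma 3 below, it is inactive on $[0,2D]$ if $s_*<1$ and $\epsilon$ is small.

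**Notation.** We set $\langle k\rangle=1+k$ and $\partial=k\,\partial_k$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $k$, $\epsilon$ and $D$. The Fourier transform is $\hat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$. The infinitesimal phase response curve (PRC) of a firing neuron is $Z(\varphi)=\sum_n Z_ne^{2\pi in\varphi}$.

## 3. Echo analysis

### 3.1. Timing and size of the echoes

**Theorem 1.** *Consider the infinite network of Sec. 2, started in an asynchronous state. Fix $0<\epsilon\le1$ and $\lambda\in(0,2)$, $\lambda\ne1$. There is a bounded function $E^\epsilon_\lambda$ such that, for every $f\in C_c(\mathbb R)$,*

$$
\lim_{D\to\infty}\int f(t-\lambda D)\big(r(t)-r_*\big)\,dt=\int fE^\epsilon_\lambda\,dt .
$$

1. *If $\lambda<1$, or $\lambda$ is irrational, or $w_{\rm jump}=0$, then $E^\epsilon_\lambda=0$.*
2. *If $w_{\rm jump}>0$ and $\lambda=p/q\in(1,2)$ in lowest terms, there are $C_1,C_2,\epsilon_0>0$, depending on $\lambda$ and the model parameters, such that*

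$$
C_1\epsilon^2\le\|E_\lambda^\epsilon\|_\infty\le C_2\epsilon^2\qquad(0<\epsilon\le\epsilon_0).
$$

*In case 2, for $f\in C_c^\infty(\mathbb R)$,*

$$
\lim_{\epsilon\to0}\epsilon^{-2}\int fE^\epsilon_\lambda\,dt=\int\hat f(\omega)\,(c+\pi i\lambda\omega)\,\hat\gamma_1(-\lambda\omega)\,\Phi(\omega)\,d\omega . \tag{4}
$$

*Here $\gamma_1=\lim_{\epsilon\to0}\gamma/\epsilon$, $\Phi(-\omega)=\overline{\Phi(\omega)}$, and*

$$
\Phi(\omega)=4\pi^2(\lambda-1)\,\omega\sum_{l\ge1}\Big[\rho\,Z_{-l(p-q)}Z_{lp}\Big]_{\nu=\omega/(lq)},\qquad\omega>0 .
$$

Note that $D\to\infty$ is taken first, at fixed pulse amplitude.

### 3.2. Response of individual neurons

The proof uses four lemmas, established in Appendices B–E. Appendix A also shows that

$$
\nu\asymp k,\qquad \partial\nu\asymp k,\qquad \rho+|\partial\rho|\lesssim k\langle k\rangle^{-4}, \tag{5}
$$

and that a neuron fires $\lesssim\langle k\rangle$ times in any unit interval, with $k=0$ when $\mu<0$. This last bound justifies dominated convergence over the population.

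**Lemma 2 (the pulse).** *Let $s$ be frozen and $\mu>0$. There is an increasing bijection $K$ of $[0,1]$, of class $C^1$ in $(\varphi,k)$, such that the spike times $t_1,t_2,\dots$ following the pulse satisfy*

$$
\sum_{n\ge1}\Big|t_n-\frac{n-K(\varphi)}\nu\Big|\lesssim\frac\epsilon k,\qquad 0\le\frac{n-\varphi}\nu-t_n\lesssim\frac\epsilon{k^2}. \tag{6}
$$

*Moreover, with $K'=\partial_\varphi K$,*

$$
\int_0^1\frac{(K'-1)^2+(\partial K)^2}{K'}\,d\varphi\lesssim\frac{\epsilon^2}{k^2}. \tag{7}
$$

*If $\epsilon\le k$, then $|K'-1|\lesssim\epsilon/k$. At fixed $k$, $K=\varphi+\epsilon Z+O(\epsilon^2)$ uniformly in $\varphi$.*

**Lemma 3 (the returning conductance).** *We have $\|\gamma\|_1+\|\gamma\|_\infty\lesssim\epsilon$. As $\epsilon\to0$, $\gamma/\epsilon$ converges in distributions to a nonzero finite measure $\gamma_1$ on $[0,\infty)$.*

For $f\in C_c(\mathbb R)$, define the 1-periodic function $f_\nu(\theta)=\sum_{n\in\mathbb Z}f((n-\theta)/\nu)$. Its mean is $\nu\int f$.

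**Lemma 4 (the second phase shift).** *Let $1<\lambda<2$. For $\mu>0$, there is a continuous nondecreasing function $\Psi$, independent of $D$, with $\Psi(\theta+1)=\Psi(\theta)+1$, such that the spike times in (3) satisfy*

$$
\sum_nf(t_n-\lambda D)=f_\nu\big(\Psi(K(\varphi)+\nu D)+(\lambda-1)\nu D\big)+o(1),\qquad D\to\infty. \tag{8}
$$

*If $\epsilon\langle k\rangle/k$ is sufficiently small, $\Psi-{\rm id}$ has Lipschitz constant $\lesssim\epsilon\langle k\rangle/k$. At fixed $k$, uniformly in $\theta$,*

$$
\Psi(\theta)=\theta+\int_0^\infty\gamma(t)Y(\theta+\nu t)\,dt+o(\epsilon),\qquad Y=cZ+\tfrac\nu2\,\partial_\varphi Z. \tag{9}
$$

*For all but countably many $\mu<0$, the sum in (8) is zero for large $D$.*

**Lemma 5 (harmonics of the PRC).** *Let $d>0$. Then $|n^3Z_n|\lesssim1/k$ for all $n$, and $|n^3Z_n|\lesssim1/(k\langle k\rangle)$ for $|n|\ge2$. For each $\nu>0$, $n^3Z_n\to iz(\nu)$ as $n\to\infty$, where $z(\nu)$ is real and nonzero.*

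### 3.3. The limit of long delay

We begin the proof of Theorem 1. By the Riemann–Lebesgue lemma and approximation by trigonometric polynomials, integration against $\rho(\nu)\,d\nu$ averages the fast angles in (8) as $D\to\infty$. The average is taken over the closure of the line $(\nu D,(\lambda-1)\nu D)$ in the two-dimensional torus.

For irrational $\lambda$, this closure is the whole torus. Averaging the second angle gives $\nu\int f$, so $E^\epsilon_\lambda=0$. For $\lambda<1$, the same argument applies to $f_\nu(K(\varphi)+\lambda\nu D)$, and a resting neuron fires at most once before time $D$, at a time independent of $D$.

For $\lambda=p/q\in(1,2)$, the closure is the circle $(q\chi,(p-q)\chi)$. The limit in Theorem 1 is therefore $\int\rho E_\nu\,d\nu$, where

$$
E_\nu=\int_0^1G(K(\varphi))\,d\varphi,\qquad G(\theta)=\int_0^1f_\nu(U(\chi))\,d\chi-\nu\!\int\! f,\qquad U(\chi)=\Psi(\theta+q\chi)+(p-q)\chi. \tag{10}
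$$

The map $U$ has degree $p$ and increases at rate at least $p-q$. Hence $\int_0^1|f_\nu(U)|\,d\chi\lesssim\nu\|f\|_1$. When $\Psi$ is Lipschitz, we also have

$$
G=\frac qp\int_0^1f_\nu(U)\big(1-\Psi'(\theta+q\chi)\big)\,d\chi .
$$

Lemma 4 then gives $|G|\lesssim\nu\|f\|_1\min(1,\epsilon\langle k\rangle/k)$ for all $k$.

The function $G$ has mean zero, so $E_\nu=\int G(K)(1-K')\,d\varphi$. Using Lemma 2 for $\epsilon\le k$ and the trivial bound otherwise, we obtain

$$
|E_\nu|\lesssim\epsilon^2\|f\|_1\langle k\rangle/k. \tag{11}
$$

By (5), the right side is integrable against $\rho$. Thus the limit is represented by a function with $\|E^\epsilon_\lambda\|_\infty\lesssim\epsilon^2$.

### 3.4. Network without adaptation

If $d=0$, Eq. (3) is a Riccati equation and $x=-k\cot\pi\varphi$ on the cycle. Its flow acts on $e^{2\pi i\varphi}$ by Möbius automorphisms of the unit disc, as in [14]. By its construction in Appendix D, $e^{2\pi i\Psi(\theta)}$ is a uniform limit of such maps evaluated at $e^{2\pi i\theta}$. It therefore has only nonnegative Fourier modes.

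Since $p>q$, the function $e^{2\pi imU(\chi)}$ has only positive modes in $\chi$ for every $m\ge1$. Its mean is zero, so $G\equiv0$. This completes the proof of part 1.

### 3.5. Network with adaptation

Let $d>0$ and $f\in C_c^\infty$. Put $\xi=K-{\rm id}$ and $\psi=\Psi-{\rm id}$. Replacing $\chi$ by $\chi-\xi(\varphi)/q$ in (10) gives

$$
E_\nu=\int_0^1\!\!\int_0^1 f_\nu\big(\varphi+p\chi-(\lambda-1)\xi(\varphi)+\psi(\varphi+q\chi)\big)\,d\chi\,d\varphi-\nu\!\int\! f .
$$

This expression vanishes if either $\xi$ or $\psi$ is replaced by zero. It is thus a mixed second difference, and at fixed $\nu$,

$$
E_\nu=-(\lambda-1)\iint f_\nu''(\varphi+p\chi)\,\xi(\varphi)\,\psi(\varphi+q\chi)\,d\chi\,d\varphi+O(\epsilon^3).
$$

Insert $\xi=\epsilon Z+O(\epsilon^2)$, Eq. (9), and $f_\nu(\theta)=\sum_m\nu\hat f(m\nu)e^{-2\pi im\theta}$. The only surviving terms have $m=lq$, mode $lp$ of $\psi$, and mode $-l(p-q)$ of $\xi$. Hence

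$$
E_\nu=4\pi^2q(p-q)\,\epsilon\sum_{l\ne0}l^2\nu\hat f(lq\nu)\,Z_{-l(p-q)}Z_{lp}\,(c+\pi ilp\nu)\,\hat\gamma(-lp\nu)+o(\epsilon^2). \tag{12}
$$

Since $p\ge3$, Lemma 5 gives

$$
l^6\,|Z_{-l(p-q)}Z_{lp}|\lesssim k^{-2}\langle k\rangle^{-1}. \tag{13}
$$

It follows that $\Phi\in L^1$, and that the explicit term in (12) is $O(\epsilon^2/k)$ uniformly in $k$. Together with (11), this allows us to integrate (12) against $\rho$ by dominated convergence. Substitute $\omega=lq\nu$. By Lemma 3, $\hat\gamma/\epsilon\to\hat\gamma_1$ weak-$*$ in $L^\infty$, and (4) follows.

It remains to show that the terms of $\Phi$ do not cancel. We examine its high frequencies:

$$
\frac1X\int_0^X\omega^4\Phi(\omega)\,d\omega=4\pi^2(\lambda-1)q^6\int\rho\,\nu^5\,\frac1X\sum_{1\le l\le X/(q\nu)}l^6Z_{-l(p-q)}Z_{lp}\;d\nu .
$$

By Lemma 5, the summands converge to $z(\nu)^2/(p^3(p-q)^3)$. By (5) and (13), the integrand is $\lesssim k^3\langle k\rangle^{-5}$. Therefore

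$$
\lim_{X\to\infty}\frac1X\int_0^X\omega^4\Phi\,d\omega=\frac{4\pi^2(\lambda-1)q^5}{p^3(p-q)^3}\int\rho\,\nu^4z(\nu)^2\,d\nu>0 .
$$

So $\Phi\ne0$ on a set of positive measure.

The function $\hat\gamma_1$ is the boundary value of a nonzero bounded analytic function in a half-plane, and hence is nonzero almost everywhere. The factor $c+\pi i\lambda\omega$ is nonzero for $\omega\ne0$. Thus the right side of (4) is nonzero for some $f\in C_c^\infty$. This gives the lower bound in part 2 and proves Theorem 1. ∎

### 3.6. Comparison with the mean-field system

For $b=0$, the reduction of [6] consists of the equation for $s$ in (1) and

$$
\begin{aligned}
r'&=\Delta_\eta/\pi+2rv-(\alpha+g_{\rm syn}s)r,\\
v'&=v^2-\alpha v-\pi^2r^2-w+g_{\rm syn}s(e_r-v)+\bar\eta+I_{\rm ext},\\
w'&=-aw+w_{\rm jump}r,
\end{aligned}\tag{14}
$$

where $\bar\eta$ is the centre of $\mathcal L$.

**Proposition 6.** *Let $w_{\rm jump}\le4\pi\Delta_\eta$. Start (14) at an equilibrium with rate $r_s>0$ and apply a sufficiently small pulse. For every $\lambda\in(0,2)$, $\lambda\neq1$, we have $r(\lambda D+t)\to r_s$ exponentially fast as $D\to\infty$, locally uniformly in $t$.*

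*Proof.* Put $K_s=\Delta_\eta/(\pi r_s)$. With $s$ frozen, the characteristic polynomial is

$$
(\sigma+a)\big[(\sigma+K_s)^2+4\pi^2r_s^2\big]+2w_{\rm jump}r_s .
$$

Its Routh–Hurwitz condition is $K_s(K_s+a)^2+4\pi\Delta_\eta r_s>w_{\rm jump}r_s$, which holds. The perturbation therefore decays exponentially on $[0,D]$. On $[D,2D]$, the same stable system receives a small forcing that decays exponentially in $t-D$, so its response does too. ∎

The values $w_{\rm jump}=0.0189$ and $\Delta_\eta=0.02$ used in [6] satisfy this condition. The same argument applies to any smooth finite-dimensional replacement for (14) whose equilibrium is exponentially stable when $s$ is frozen. Adding variables to such a closure cannot recover the echoes.

## 4. Discussion

We determined when a network with a long synaptic delay responds to one pulse, up to the second return of the signal. The pulse is stored in the phases of the neurons, and the network's own delayed output retrieves it. For a QIF population, Möbius symmetry forbids this retrieval. With SFA, the second derivative of the PRC jumps at the spike, because the adaptation current differs on its two sides. This jump supplies harmonics of arbitrarily high order and gives an echo at every rational time in $(D,2D)$.

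The rephasing mechanism is that of [8, 10]. The new features are its self-generation by a delay, the complete determination of the echo times in this interval, and the dichotomy between networks with and without SFA. The theorem also holds if the delays are $D$ plus a nonnegative random amount with a fixed law. Indeed, this only convolves $\gamma$ with a probability measure, which preserves Lemma 3.

We have not treated subthreshold adaptation, whereas [6] uses the small value $b=-0.0062$. We have also not treated times beyond $2D$, noise, or finite networks. The theorem gives no rate of convergence in $D$, so it does not establish that the echoes are separated or measurable at physiological delays.

## Appendix A. Periodic firing

We take $d>0$ in the appendices. For $d=0$, one has $w\equiv0$ and $A\equiv1$ below, and the proofs of Lemmas 2–4 apply with the terms involving $w$ deleted. When the conductance is present, we measure time from $D$.

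**A bound on $w$.** Writing $x=-\langle k\rangle\cot\chi$ and using $w\ge0$ gives $\chi'\le\langle k\rangle+C|\gamma|$. If $\|\gamma\|_1\lesssim1$, a neuron thus fires $\lesssim\langle k\rangle$ times in any unit interval, and $0\le w\lesssim\langle k\rangle$. We use this first with $\gamma=0$, and again after Lemma 3 is proved. All estimates below concern this range of $w$.

**An angle variable.** The substitution $x=-y'/y$ turns spikes into zeros of

$$
y''+\gamma y'+(\mu-w+c\gamma)y=0. \tag{A.1}
$$

For $\gamma=0$, this equation is solved between spikes by Bessel functions, as used in [15]. We use Milne's amplitude–phase form [16]. For $k>0$, let

$$
A(k,w)=\sum_{n\ge0}\binom{2n}{n}\frac{w^n}{\prod_{j=1}^n(a^2j^2+4k^2)} .
$$

Along $w'=-aw$, termwise differentiation gives

$$
A'''+4(k^2-w)A'+2awA=0. \tag{A.2}
$$

The first integral $2AA''-A'^2+4(k^2-w)A^2$ equals $4k^2$, as one sees by letting $w\to0$. Hence $y=\sqrt A\sin\vartheta$, with $\vartheta'=k/A$, solves (A.1) for $\gamma=0$.

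In general, define $R>0$ and $\vartheta\in[0,\pi]$ on each interspike interval by

$$
y=R\sqrt A\sin\vartheta,\qquad x=\frac{awA_w}{2A}-\frac kA\cot\vartheta .
$$

Then

$$
\vartheta'=\frac kA+\gamma P,\qquad \frac{R'}R=-\frac\gamma2(1+P_\vartheta),\qquad P=\frac{cA-awA_w/2}{k}\sin^2\vartheta+\sin\vartheta\cos\vartheta. \tag{A.3}
$$

Define $Q(w)=\int_0^w(1-1/A)\,dw/(aw)$ and $V(w)=Q(w)-Q(w-d)$. Between spikes, $(t+Q)'=1/A$.

Each factor $a^2j^2+4k^2$ is $\gtrsim j\langle k\rangle$, and the first is $\gtrsim\langle k\rangle^2$. Thus $A_w>0$, $1\le A\lesssim1$, and for fixed $i,j\ge0$,

$$
|\partial^i\partial_w^j(A-1)|+|\partial^i\partial_w^jQ|\lesssim\langle k\rangle^{-1-j},\qquad|\partial^i\partial_w^jV|\lesssim\langle k\rangle^{-2-j}. \tag{A.4}
$$

Let $t$ denote the time since the last spike. Whenever $R\asymp1$ and $\vartheta\lesssim kt$, the bound $w\lesssim\langle k\rangle e^{-at}$ gives

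$$
|y|\lesssim\min(1,kt),\qquad w|y|\lesssim k\langle k\rangle,\qquad|y'|\lesssim k. \tag{A.5}
$$

**The cycle.** Let $\gamma=0$. The interval $\tau(w)$ following a spike with post-spike value $w$ solves

$$
\int_0^\tau\frac{dt}{A(k,we^{-at})}=\tau+Q(we^{-a\tau})-Q(w)=\frac\pi k .
$$

Thus $\pi/k\le\tau\lesssim1/k$ and $|\partial\tau|\lesssim\tau$. Differentiation gives $aw\tau_w=1-A(we^{-a\tau})/A(w)$. The return map $M(w)=we^{-a\tau}+d$ therefore satisfies

$$
0<M'(w)=e^{-a\tau}\frac{A(we^{-a\tau})}{A(w)}\le\Lambda:=e^{-a\pi/k},\qquad\frac1{1-\Lambda}\lesssim\langle k\rangle .
$$

It has a unique attracting fixed point $W$, and $T=\pi/k+V(W)$. Related contraction arguments appear in [17].

On the cycle, $w(\varphi)=de^{-a\varphi/\nu}/(1-e^{-a/\nu})$. This increases with $\nu$, and its first two derivatives under $\nu\partial_\nu$ are $\lesssim1+\nu$. Moreover,

$$
k=\pi\nu\bar A(k,\nu),\qquad 1/\bar A=\int_0^1d\varphi/A(k,w(\varphi)).
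$$

The function $\log\bar A$ decreases with $\log k$, increases with $\log\nu$, and has bounded first and second derivatives in these variables. Implicit differentiation gives $\partial\nu\asymp k$ and $|\partial^2\nu|\lesssim k$, and hence (5). It also follows that

$$
|\partial w(\varphi)|\lesssim\langle k\rangle,\qquad|\partial\vartheta(\varphi)|\lesssim1,\qquad|\partial[M'(W+e)]|\lesssim1, \tag{A.6}
$$

where $\varphi$ and $e$ are held fixed.

**Variation of spike times.** Let $\delta$ denote differentiation with respect to the initial phase, and put $\Gamma'=\gamma$. On $(t_n,t_{n+1})$ we have $\delta w=awm_n$, where $m_n$ is the average of $\delta t_j$, $j\le n$, with weights proportional to $e^{at_j}$. Eq. (A.1) gives $[e^\Gamma(y\,\delta y'-y'\delta y)]'=e^\Gamma y^2\delta w$. With $B_n=e^{\Gamma(t_n)}y'(t_n)^2$, we obtain

$$
B_{n+1}\,\delta t_{n+1}=B_n\,\delta t_n+m_n\,a\int_{t_n}^{t_{n+1}}e^\Gamma wy^2\,dt. \tag{A.7}
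$$

The pulse $y'\mapsto y'-\epsilon y$ preserves the Wronskian, so (A.7) also holds across it. Away from the pulse,

$$
\big[e^\Gamma(y'^2+(k^2-w)y^2)\big]'=e^\Gamma\big[awy^2+\gamma\big((k^2-w)y^2-y'^2-2cyy'\big)\big]. \tag{A.8}
$$

In particular, on an interval without input, $\delta t_{n+1}$ is a convex combination of $\delta t_n$ and $m_n$.

## Appendix B. Response to the pulse

We prove Lemma 2. The pulse moves $\vartheta$ to $\vartheta+\beta$, where

$$
\cot(\vartheta+\beta)=\cot\vartheta-\kappa,\qquad\kappa=\epsilon A/k,\qquad0\le\beta\le\kappa .
$$

Put $J=\sin^2(\vartheta+\beta)/\sin^2\vartheta$. Then $J^{-1/2}$ is the length of a unit vector after a shear of size $\kappa$. Hence $|J^{1/2}-J^{-1/2}|\le\kappa$ and $J^{\pm1/2}\le1+\kappa$.

We have $\sin\beta\le\kappa\sqrt J$. If $\beta>\pi/2$, then $\kappa\ge2$, so $\kappa\sqrt J\ge2/3$. Also,

$$
\partial\beta=(J-1)\,\partial\vartheta+\sin^2(\vartheta+\beta)\,\partial\kappa,
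$$

with $\sin^2(\vartheta+\beta)\le\sqrt J$ and $|\partial\kappa|\lesssim\kappa$. Together with (A.6), these facts give

$$
\beta+|\partial\beta|\lesssim\kappa\sqrt J. \tag{B.1}
$$

Let $t_0=-\varphi T$, and let $W+e_n$ be the value of $w$ just after $t_n$. Integrating $\vartheta'=k(t+Q)'$ between spikes yields

$$
t_n=t_0+nT-\frac\beta k-\big[Q(W+e_n)-Q(W)\big]+\sum_{i=1}^n\big[V(W+e_i)-V(W)\big].
$$

We therefore define

$$
K=\varphi+\frac\nu k\beta-\nu S,\qquad S=\sum_{i\ge1}\big[V(W+e_i)-V(W)\big]. \tag{B.2}
$$

The first interval $\tilde\tau=t_1-t_0$ solves $\int_0^{\tilde\tau}dt/A=(\pi-\beta)/k$. Thus $e_1=F(k,\beta)$, where

$$
F(k,0)=0,\qquad F_\beta=a\,w^-A(w^-)/k,\qquad w^-=We^{-a\tilde\tau}.
$$

At fixed $\beta$ we have $|\partial\tilde\tau|\lesssim\tilde\tau$, so $|F_\beta|+|\partial F_\beta|\lesssim\langle k\rangle/k$. Consequently,

$$
0\le e_1\lesssim\beta,\qquad|\partial e_1|\lesssim\frac{\langle k\rangle}k\,(\beta+|\partial\beta|).
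$$

For the first bound when $k\le1$, note that either $\beta\ge\pi/2$ and $e_1\le W\lesssim1$, or $\tilde\tau\ge\pi/(2k)$ and $F_\beta\lesssim1$.

Since $e_{i+1}=\int_0^{e_i}M'(W+e)\,de$, Eq. (A.6) gives

$$
e_i\le\Lambda^{i-1}e_1,\qquad|\partial e_i|\le\Lambda^{i-1}|\partial e_1|+C(i-1)\Lambda^{i-2}e_1 .
$$

Summation with (A.4) proves the first bound in (6). It also gives $|S|+|\partial S|\lesssim\langle k\rangle^{-2}|\partial e_1|+\langle k\rangle^{-1}e_1$. The differentiated series converge locally uniformly, so $K$ is $C^1$. By (B.1),

$$
|\partial K|\lesssim\kappa\sqrt J. \tag{B.3}
$$

The first spike is advanced by at most $C\beta/k\lesssim\epsilon/k^2$. Apply the convex-combination property to variations of $\epsilon$, for which $\delta t_j=0$ when $j\le0$. It shows that every later advance lies between zero and this first advance. This proves the second bound in (6).

Next, $K'=\lim\delta t_n/\delta t_0$. Normalize $R=1$ before the pulse, so that $R=J^{-1/2}$ after it. Eq. (A.7) gives

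$$
\delta t_1/\delta t_0\ge B_0/B_1=JA(w^-)/A(W)\gtrsim J.
$$

All later $\delta t_n$ are convex combinations of $\delta t_1$ and $m_1$. The weight of $\delta t_1$ in $m_1$ is $d/(W+e_1)$. This is $\gtrsim1$ for $k\le1$, while $J\lesssim1$ for $k\ge1$. In both cases $K'\gtrsim J$. Since $\beta=0$ at $\varphi=0,1$, the map $K$ is an increasing bijection of $[0,1]$.

If $\epsilon\le k$, then $B_1\asymp k^2$, and by (A.5) the pulse changes $y'^2$ by $O(\epsilon k)$. Eqs. (A.7) and (A.8) give $\delta t_1/\delta t_0=1+O(\epsilon/k)$, and hence $K'=1+O(\epsilon/k)$. If $\epsilon>k$, then

$$
\int_0^1\frac{(K'-1)^2}{K'}\,d\varphi\le\int_0^1\frac{d\varphi}{K'}\lesssim\frac{\epsilon^2}{k^2}.
$$

These estimates and (B.3) prove (7).

Finally, expand (B.2) at fixed $k$, using $S=V_w(W)e_1/(1-M'(W))+O(e_1^2)$. With $A_+=A(k,W)$ and $A_-=A(k,W-d)$, we find $K=\varphi+\epsilon Z+O(\epsilon^2)$, where

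$$
Z=\frac\zeta k\,A\sin^2\vartheta,\qquad\zeta=\frac\nu k\,\frac{d\,A_+A_-}{WA_+-(W-d)A_-}. \tag{B.4}
$$

Since $(wA)_w\ge1$, we have $0<\zeta\lesssim1$. ∎

## Appendix C. Decay of the returning conductance

We prove Lemma 3. A resting neuron fires only if $\epsilon>2\sqrt{-\mu}$, and then only once. These neurons contribute $O(\epsilon^2)$ to $\|\gamma\|_1$.

For firing neurons, replace $t_n$ by $(n-K)/\nu$ in (2). The synaptic kernel has bounded variation, so by (5) and (6) this changes $\gamma$ by $O(\epsilon)$ in $L^1$. For $t>0$, the excess rate of the replaced spikes is

$$
\int\rho\,\nu\sum_{j\ne0}\sigma_j(\nu)e^{2\pi ij\nu t}\,d\nu,\qquad\sigma_j=\int_0^1e^{2\pi ijK(\varphi)}\,d\varphi .
$$

Changing variables from $\varphi$ to $K$, Parseval's identity and (7) give

$$
\sum_{j\ne0}\big(|\sigma_j|^2+|\partial\sigma_j/j|^2\big)\lesssim\epsilon^2/k^2. \tag{C.1}
$$

Put $h_j=\rho\nu\sigma_j/(\tau_s^{-1}+2\pi ij\nu)$, extended by zero to $\nu\le0$. Up to a constant factor, the filtered rate is

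$$
\sum_{j\ne0}\hat h_j(-jt)-e^{-t/\tau_s}\sum_{j\ne0}\int h_j\,d\nu .
$$

By Cauchy–Schwarz and (C.1), $\sum_j\int|h_j|\,d\nu\lesssim\epsilon\int\rho\,\nu^{1/2}k^{-1}d\nu\lesssim\epsilon$. This controls the second term.

For the first term, use $|\tau_s^{-1}+2\pi ij\nu|^{-1}\lesssim(|j|\nu)^{-1/4}$. With (5) and (C.1), this gives $h_j\in H^1(\mathbb R)$ and

$$
\sum_{j\ne0}|j|^{1/2}\big(\|h_j\|_2^2+\|h_j'/j\|_2^2\big)\lesssim\epsilon^2\int_0^\infty\nu^{-1/2}(1+\nu)^{-6}\,d\nu\lesssim\epsilon^2 .
$$

Carlson's inequality $\|\hat h\|_1\lesssim\|h\|_2^{1/2}\|h'\|_2^{1/2}$, followed by Cauchy–Schwarz in $j$, now yields

$$
\sum_{j\ne0}\|\hat h_j(-j\,\cdot)\|_1\lesssim\sum_{j\ne0}|j|^{-1/2}\|h_j\|_2^{1/2}\|h_j'/j\|_2^{1/2}\lesssim\epsilon\Big(\sum_{j\ne0}|j|^{-3/2}\Big)^{1/2}.
$$

Thus $\|\gamma\|_1\lesssim\epsilon$.

Let $N_\nu(t)$ be the phase-averaged number of extra spikes fired by time $t$. The second bound in (6) gives $0\le N_\nu\lesssim\epsilon/k$. Integrating against $\rho$, and integrating (2) by parts, gives $\|\gamma\|_\infty\lesssim\epsilon$.

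Each $t_n$ is differentiable in $\epsilon$ at zero, with $\partial_\epsilon t_n\le0$ and $\partial_\epsilon t_1<0$. By dominated convergence, $\epsilon^{-1}\int\rho N_\nu\,d\nu$ converges in distributions to a nonzero limit $N_1\ge0$ supported in $[0,\infty)$. Hence $\gamma/\epsilon\to\gamma_1$, where $\gamma_1'+\gamma_1/\tau_s=g_{\rm syn}s_{\rm jump}N_1'\ne0$. The $L^1$ bound makes $\gamma_1$ a finite measure. ∎

## Appendix D. Response to the returning conductance

We prove Lemma 4.

**Firing neurons.** Fix $k>0$. For a state $(\vartheta,w)$, let $\tau_0$ be the time to the next spike without input, and $W+H$ the value of $w$ just after that spike. The cycle is the set $H=0$. Its asymptotic phase is

$$
\Theta=1-\nu\Big[\tau_0+\sum_{i\ge0}\big(\tau(M^i(W+H))-T\big)\Big].
$$

Both $H$ and $\Theta$ are $C^1$ on the compact strip of admissible $(\vartheta,w)$. After adding the spike count, $\Theta$ is continuous across spikes. By (A.3),

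$$
\Theta'=\nu+\gamma\,\Theta_\vartheta P,\qquad H'=O(|\gamma|).
$$

At each spike, $|H|$ contracts by at least the factor $\Lambda$. Since $\gamma\in L^1$, the neuron keeps firing, $H\to0$, and $\Theta-\nu t$ converges, uniformly in the initial state.

Define $\Psi(\theta)=\lim(\Theta-\nu t)$ for the solution that starts on the cycle with phase $\theta$. The function $\Psi$ is continuous and has degree one. It is nondecreasing because the coefficients in (A.7) are positive.

In the network, a neuron reaches time $D$ with $\Theta=K(\varphi)+\nu D$ and $H=o(1)$. Continuous dependence on a fixed time interval is uniform in $\Theta$ modulo one, and the remaining change of phase is bounded by the tail of $\int|\gamma|$. Near time $\lambda D$ we therefore have $H=o(1)$ and

$$
\Theta=\Psi(K(\varphi)+\nu D)+\nu(t-D)+o(1).
$$

This proves (8).

For solutions starting on the cycle, $H$ and $\Theta-\theta-\nu t$ remain $O(\epsilon)$ at fixed $k$. The function $\Theta_\vartheta P$ is uniformly continuous and vanishes at spikes. On the cycle it equals $(c-x)Z$. By (B.4), $\nu\partial_\varphi Z=-2xZ$, which proves (9).

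For the Lipschitz bound, put $\epsilon_n=(\langle k\rangle/k)\int_{t_n}^{t_{n+1}}|\gamma|$, and suppose that $\sum\epsilon_n$ is small. On this interspike interval, normalize $R(t_n)=1$ and $\Gamma(t_n)=0$. Eq. (A.3) and Gronwall's inequality give $R\asymp1$ and $\vartheta\lesssim k(t-t_n)$. Thus (A.5) applies and $B_{n+1}\asymp k^2$. By (A.8),

$$
B_{n+1}=B_n+a\int_{t_n}^{t_{n+1}} e^\Gamma wy^2\,dt+O(k^2\epsilon_n).
$$

After division by $B_{n+1}$, the positive coefficients in (A.7) therefore sum to $1+O(\epsilon_n)$. By induction, $\delta t_n/\delta t_0=1+O(\sum_j\epsilon_j)$ uniformly in $n$. Letting $n\to\infty$ and using Lemma 3 gives the stated bound.

**Resting neurons.** Put $m=\sqrt{-\mu}$. Unless $\epsilon=2m$, the neuron returns to rest after the pulse. Consider the limiting problem, which starts at rest and receives $\gamma$.

For $|x|\le m/2$ we have $x'\le C|\gamma|$, with $C$ depending on $\mu$. Each upward crossing of this interval therefore uses a fixed positive amount of $\int|\gamma|$, and there are only finitely many spikes. After the last one, (A.1) is an integrable perturbation of $y''=m^2y$. By Levinson's theorem [18, Ch. 3], $x\to m$ or $x\to-m$.

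If $x\to-m$, nearby solutions satisfy $x<-m/2$ at a fixed time after which no further crossing is possible. The network neuron then has no spike near $\lambda D$ for large $D$.

It remains to show that $x\to m$ occurs for only countably many $\mu$. Compare neurons with $\mu_1<\mu_2<0$. Suppose that each of the first $n$ spikes of neuron 2 occurs no later than the corresponding spike of neuron 1. While both have fired exactly $n$ times, $w_2\le w_1$, and scalar comparison gives $x_2\ge x_1$. By induction, the ordering holds for all spikes.

If the two neurons have the same total number of spikes, then eventually $x_2\ge x_1$. They cannot both converge to their positive equilibria, since $\sqrt{-\mu_2}<\sqrt{-\mu_1}$. There is thus at most one exceptional $\mu$ for each spike count. ∎

## Appendix E. Fourier coefficients of the PRC

We prove Lemma 5. On one period, let $u=A\sin^2\vartheta=y^2$. The functions $u$ and $u'$ vanish at both endpoints, and

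$$
j_0:=u''(0+)-u''(T-)=2k^2\big(A_+^{-1}-A_-^{-1}\big)<0 .
$$

Put $\Omega=2\pi n\nu$ and $u_n=\int_0^Tue^{-i\Omega t}dt$. By (B.4), $Z_n=\zeta\nu u_n/k$. Three integrations by parts give

$$
(i\Omega)^3u_n=j_0+\int_0^Tu'''e^{-i\Omega t}\,dt .
$$

By the Riemann–Lebesgue lemma, $n^3Z_n\to iz$, where $z=\zeta j_0/(8\pi^3k\nu^2)\ne0$.

As the square of a solution of (A.1), $u$ satisfies (A.2). Hence $u'''+4k^2u'=4wu'-2awu$. By (A.4) and (A.5),

$$
|j_0|+\int_0^Tw\,(|u'|+u)\,dt\lesssim\frac{k^2}{\langle k\rangle},\qquad\int_0^T|u'|\,dt\lesssim1 .
$$

It follows that

$$
|\Omega^3u_n|\lesssim k^2,\qquad|\Omega(\Omega^2-4k^2)u_n|\lesssim k^2/\langle k\rangle .
$$

The first inequality gives $|n^3Z_n|\lesssim1/k$. As $k\to\infty$, we have $\pi\nu/k=1/\bar A\to1$. For large $k$ and $|n|\ge2$, this implies $\Omega^2-4k^2\gtrsim\Omega^2$, and the second inequality gives the additional factor $\langle k\rangle^{-1}$. For bounded $k$, the two bounds are equivalent. ∎

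## References

[1] E. Ott, T. M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, Chaos 18 (2008) 037113.

[2] E. Montbrió, D. Pazó, A. Roxin, Macroscopic description for networks of spiking neurons, Phys. Rev. X 5 (2015) 021028.

[3] L. Chen, S. A. Campbell, Exact mean-field models for spiking neural networks with adaptation, J. Comput. Neurosci. 50 (2022) 445–469.

[4] A. Ferrara, D. Angulo-Garcia, A. Torcini, S. Olmi, Population spiking and bursting in next-generation neural masses with spike-frequency adaptation, Phys. Rev. E 107 (2023) 024311.

[5] B. Pietras, P. Clusella, E. Montbrió, Low-dimensional model for adaptive networks of spiking neurons, arXiv:2410.03657.

[6] L. Chen, S. A. Campbell, Synaptic delay induced macroscopic dynamics of the large-scale network of Izhikevich neurons, arXiv:2310.04596.

[7] E. L. Hahn, Spin echoes, Phys. Rev. 80 (1950) 580–594.

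[8] R. W. Gould, T. M. O'Neil, J. H. Malmberg, Plasma wave echo, Phys. Rev. Lett. 19 (1967) 219–222.

[9] K. Lin et al., Echoes in space and time, Phys. Rev. X 6 (2016) 041056.

[10] E. Ott, J. H. Platig, T. M. Antonsen, M. Girvan, Echo phenomena in large systems of coupled oscillators, Chaos 18 (2008) 037115.

[11] T. Chen, M. R. Tinsley, E. Ott, K. Showalter, Echo behavior in large populations of chemical oscillators, Phys. Rev. X 6 (2016) 041054.

[12] K. Debnath, G. Dold, J. J. L. Morton, K. Mølmer, Self-stimulated pulse echo trains from inhomogeneously broadened spin ensembles, Phys. Rev. Lett. 125 (2020) 137702.

[13] M. Helias, T. Tetzlaff, M. Diesmann, Echoes in correlated neural systems, New J. Phys. 15 (2013) 023002.

[14] S. A. Marvel, R. E. Mirollo, S. H. Strogatz, Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action, Chaos 19 (2009) 043104.

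[15] Z. P. Kilpatrick, B. Ermentrout, Sparse gamma rhythms arising through clustering in adapting neuronal networks, PLoS Comput. Biol. 7 (2011) e1002281.

[16] W. E. Milne, The numerical determination of characteristic numbers, Phys. Rev. 35 (1930) 863–867.

[17] E. Foxall, R. Edwards, S. Ibrahim, P. van den Driessche, A contraction argument for two-dimensional spiking neuron models, SIAM J. Appl. Dyn. Syst. 11 (2012) 540–566.

[18] E. A. Coddington, N. Levinson, Theory of Ordinary Differential Equations, McGraw-Hill, 1955.
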